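\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\mL}{\mathbb L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\af}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\te}{\theta}

\begin{document}

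\title[Regularity of fully coupled MFG]
{Regularity without Loss of Derivatives for Monotone Mean-Field Games Controlled along the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean-field games in which the control acts along the vector fields that drive the noise. No ellipticity or bracket condition is imposed. The vector fields and the terminal cost are bounded, and the running cost $L$ is superlinear and locally strongly convex in the control $a$. We treat both the weak formulation and the fully coupled McKean-Vlasov forward-backward system. Every solution is Malliavin differentiable if the data and $\nabla_aL$ satisfy Lipschitz conditions, and $k$ times Malliavin differentiable if they have $k$ continuous derivatives, bounded for bounded $a$. If, in addition, $L$ is separated and the couplings are Lasry-Lions monotone, the solution is unique and is a Lipschitz, respectively $C^k$, function of the initial state in every $L^p$, on any time horizon. This extends a first order theorem of S\'anchez Morgado and Sierra for a decoupled system. Examples show that the regularity of the terminal cost cannot be lowered on the H\"older scale, and that uniqueness can fail without separation.
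\end{abstract}

\maketitle

\section{Introduction}

\subsection{Mean-field games}
Mean-field games (MFG), introduced in \cite{LL,HMC}, describe Nash equilibria among a continuum of small agents. Fix $T>0$. Let $W$ be an $m$-dimensional Brownian motion on its canonical space $(\Omega,\cF,P)$, with augmented natural filtration $(\cF_t)_{t\in[0,T]}$. We write $\cP_2$ for the probability measures on $\R^d$ with finite second moment, and $W_1$, $W_2$ for the Wasserstein distances. A \emph{flow} is a $W_2$-continuous map $\mu:[0,T]\to\cP_2$. Given a flow, a representative agent minimizes
\[
\E\Big[g(X_T,\mu_T)+\int_0^TL(X_t,\af_t,\mu_t)\,dt\Big],
\]
where
\[
dX_t=[b(X_t)+\si(X_t)\af_t]\,dt+\si(X_t)\,dW_t,\qquad X_0=x\in\R^d.
\]
The columns of the $d\times m$ matrix $\si$ are thus the directions of both the noise and the control. We assume nothing about their rank or their Lie brackets. Stratonovich dynamics correspond to one particular choice of $b$.

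Set
\[
H(y,z,\mu)=\min_{a\in\R^m}\{L(y,a,\mu)+a\cdot z\},
\]
and let $\hat\af(y,z,\mu)$ be the minimizer. At equilibrium $\mu_t$ is the law $\cL(X_t)$ of the optimal state. This leads to the \emph{fully coupled} McKean-Vlasov forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{S}
\begin{cases}
dX_t=[b(X_t)+\si(X_t)\af_t]\,dt+\si(X_t)\,dW_t,& X_0=x,\\
dY_t=-L(X_t,\af_t,\mu_t)\,dt+Z_t\cdot dW_t,& Y_T=g(X_T,\mu_T),\\
\af_t=\hat\af(X_t,Z_t,\mu_t),\qquad \mu_t=\cL(X_t);
\end{cases}
\end{equation}
see \cite[Chapters 3 and 4]{CD}.

\subsection{The weak formulation and the regularity problem}
In the weak formulation \cite{CL}, the state is the solution $X=X^x$ of
\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+\si(X_t)\,dW_t,\qquad X_0=x,
\end{equation}
and the control acts on the probability measure. A progressive process $\af$ is \emph{admissible} if the stochastic exponential $M^\af=\cE(\int_0^\cdot\af\cdot dW)$ is defined and is a martingale. Then $W^\af=W-\int_0^\cdot\af\,dt$ is a Brownian motion under $Q^\af=M^\af_TP$. With $\E^\af$ the expectation under $Q^\af$, the cost is
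\[
J(\af;x,\mu)=\E^\af\Big[g(X^x_T,\mu_T)+\int_0^TL(X^x_t,\af_t,\mu_t)\,dt\Big].
\]
An \emph{equilibrium} is a pair $(\af,\mu)$, with $\mu$ a flow, such that $\af$ minimizes $J(\cdot\,;x,\mu)$ and $\mu_t=Q^\af\circ X_t^{-1}$. The associated system consists of \eqref{SDE} and
\begin{equation}\label{Wk}
\begin{cases}
dY_t=-H(X_t,Z_t,\mu_t)\,dt+Z_t\cdot dW_t,\qquad Y_T=g(X_T,\mu_T),\\
\af_t=\hat\af(X_t,Z_t,\mu_t),\qquad \mu_t=Q^\af\circ X_t^{-1}.
\end{cases}
\end{equation}
It is still fully coupled, because $\mu$ depends on $Z$.

S\'anchez Morgado and Sierra \cite{SS} studied the decoupled system formed by \eqref{SDE} and
\begin{equation}\label{Dc}
dY_t=-F(X_t,Z_t,\cL(X_t))\,dt+Z_t\cdot dW_t,\qquad Y_T=g(X_T,\cL(X_T)),
\end{equation}
where, in our sign convention, $F(y,z,\mu)=L(y,\hat\af(y,-z,\mu),\mu)$. Here the measure is the law of the uncontrolled diffusion. Their Theorem 1 gives one classical derivative of $(X,Y)$ in $x$ and one Malliavin derivative of $(Y,Z)$. They take $g$ of class $C^{1,1}$ and $L$ of class $C^3$, with quadratic growth and a structural inequality on $D^3_{aaa}L$, and they leave the fully coupled case for future work.

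We treat both fully coupled systems, at every order of differentiability and with superlinear growth in place of quadratic growth. To obtain $k$ derivatives of the solution we use $k$ derivatives of $b,\si,g,L$ and $\nabla_aL$, counted jointly in all variables. At first order, Lipschitz data are enough for the Malliavin derivative.

Differentiability of decoupled quadratic BSDE goes back to \cite{AIR}. Second Malliavin derivatives are obtained in \cite{IR}, and higher order bounds for decoupled degenerate equations in \cite{CrD}. Systems of the type \eqref{Wk} are studied in \cite{PT}, and Horst and Sato \cite{HS} prove existence for quadratic, path-dependent costs and invertible $\si$.

The dependence of equilibria on the initial condition is usually approached through the master equation. See \cite{CDLL,CCD} for the basic theory, \cite{JWY1,JWY2} for Grushin and Carnot diffusions, and \cite{BMM,BHTY} for degenerate noise under conditions of displacement monotonicity or convexity type. That approach uses mixed derivatives such as $\nabla_y\partial_\mu g$ already for the first derivative of the equilibrium. The result closest to our Lipschitz statement is due to Mou and Zhang \cite{MZ}, who obtain a Lipschitz value function from Lipschitz monotone couplings when the noise is additive and non-degenerate. They allow general initial laws and a common noise, which we do not. We know of no earlier result giving $C^k$ dependence of the equilibrium from $C^k$ couplings, even for $\si=I$.

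The weak formulation is what makes this possible. In it, a change of $x$ is only a perturbation of the cost on Wiener space, and monotonicity controls the resulting change of $Q^\af$. The gradient of the linearized value function never has to be estimated.

\begin{defn}
A bounded function $f:\R^d\times\cP_2\to\R$ is \emph{monotone} if $\int[f(y,\mu)-f(y,\mu')]\,d(\mu-\mu')(y)\ge0$ for all $\mu,\mu'\in\cP_2$.
\end{defn}

Section \ref{sec:results} contains the statements, and Section \ref{sec:review} the notation. Section \ref{sec:prelim} develops the tools for equations without mean-field interaction. The theorems and the examples are proved in Section \ref{sec:proofs}.

\section{Statement of results}\label{sec:results}

Lipschitz continuity in the measure always refers to $W_1$. The classes $C^k_b$ and $C_b^{k+}$ are defined in Section \ref{sec:meas}; the sign $+$ means that the derivatives of order $k$ are H\"older continuous. A \emph{solution} of \eqref{S}, \eqref{Wk} or \eqref{Dc} is required to have $Y$ and $Z$ bounded. Theorem \ref{main} shows that this excludes no equilibrium.

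\begin{assumption}\label{A1}\quad
\begin{enumerate}[(i)]
\item $b$, $\si$ and $g$ are bounded and Lipschitz.
\item $L$ is differentiable in $a$. On each set $\{|a|\le R\}$, the functions $L$ and $\nabla_aL$ are bounded and Lipschitz in $(y,a,\mu)$, and $L$ is strongly convex in $a$, uniformly in $(y,\mu)$.
\item $L(y,a,\mu)/|a|\to\infty$ as $|a|\to\infty$, uniformly in $(y,\mu)$, and
\[
|L(y',a,\mu)-L(y,a,\mu)|\le C(1+|L(y,a,\mu)|)\,|y'-y|.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[order $k\ge1$]\label{A2}
$b,\si,g$ are of class $C^k_b$, and $L,\nabla_aL$ are of class $C^k_b$ locally in $a$. The assumption holds \emph{with order $k+$} if $C^k_b$ can be replaced by $C^{k+}_b$.
\end{assumption}

\begin{assumption}\label{A3}
$L(y,a,\mu)=\ell(y,a)+f(y,\mu)$, and $f$ and $g$ are monotone.
\end{assumption}

\begin{rem}
Let $c(y,\mu)$ be bounded and Lipschitz, with $\inf c>0$. Then (ii) and (iii) hold for $c|a|^2$, for $c(1+|a|^2)^{q/2}$ with any $q>1$, and for $ce^{|a|^2}$. In Assumption \ref{A3} we normalize $\ell(y,0)=0$. This does not affect monotonicity, and $\ell$ and $f$ then inherit the regularity of $L$.
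\end{rem}

\begin{thm}\label{main}
Let Assumption \ref{A1} hold. For every $x$ there is an equilibrium. The equilibria, the solutions of \eqref{Wk} and the solutions of \eqref{S} correspond one-to-one through their flows. Let $(X^x,Y^x,Z^x)$ be a solution of either system, and let $p\ge2$ be arbitrary.
\begin{enumerate}
\item $X^x_t,Y^x_t\in\D^{1,p}$ for all $t$, the processes $X^x,Y^x,Z^x$ belong to $\mL^{1,p}$, and $(D_tY^x_t)_t$ is a version of $Z^x$. Under Assumption \ref{A2}, the same holds with $\D^{k,p}$ and $\mL^{k,p}$.
\item Under Assumption \ref{A3}, the solution is unique, its flow satisfies
\begin{equation}\label{lipmu}
\sup_tW_1(\mu^x_t,\mu^{x'}_t)\le C|x-x'|,
\end{equation}
and $x\mapsto(X^x,Y^x,Z^x)\in\cS^p\times\cS^p\times\cH^p$ is Lipschitz. If Assumption \ref{A2} also holds, this map is of class $C^k$.
\item Let Assumptions \ref{A2} and \ref{A3} hold, with $b,\si\in C_b^{k+}$. Then the solution of \eqref{Wk} has a version such that, almost surely, $(X^x_t,Y^x_t)$ is continuous in $(t,x)$ and $C^k$ in $x$, and $Z^x_t$ is $C^{k-1}$ in $x$. If Assumption \ref{A2} holds with order $k+$, the same is true for \eqref{S}.
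\end{enumerate}
\end{thm}

For the decoupled system, neither separation nor monotonicity is needed.

\begin{thm}\label{dec}
Let Assumption \ref{A1}(i) hold, and let $F$ satisfy $|F(y,z,\mu)|\le C(1+|z|^2)$ and
\[
|F(y,z,\mu)-F(y',z',\mu')|\le Cr^2\big(|y-y'|+W_1(\mu,\mu')\big)+Cr|z-z'|,
\]
where $r=1+|z|+|z'|$. Then \eqref{Dc} has a unique solution. It has the properties stated for \eqref{Wk} in Theorem \ref{main}(1)--(3), with Assumption \ref{A3} omitted. In Assumption \ref{A2}, the conditions on $L$ are replaced by the condition that $F$ is $C^k_b$ locally in $z$.
\end{thm}

\begin{rem}
The regularity of $(Y,Z)$ in \cite[Theorem 1]{SS} is derived from Assumption 4 of that paper, which implies the hypotheses of Theorem \ref{dec} with $k=1$. The Lipschitz conditions (HY1+) imposed there on the derivatives of $F$ and $g$ are replaced here by continuity. For this reason no third derivative of $L$ is needed.
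\end{rem}

The last two statements concern the necessity of the hypotheses.

\begin{prop}\label{sharp}
Let $k\ge1$ and $L=|a|^2/2$. There are $b,\si\in C_b^\infty$ and a terminal cost $g(y)$, of class $C_b^{k-1,\delta}$ for every $\delta<1$, such that the solution with bounded $Y$ of the BSDE in \eqref{Wk} has the following properties. The map $x\mapsto Y_0^x$ is not locally $C^{k-1,1}$, $Y^0_t\notin\D^{k,2}$ for $t\ge T/2$, and $Z^0\notin\mL^{k,4}$.
\end{prop}

\begin{prop}\label{nonuniq}
Let $d=m=2$, $b=0$ and $\si=I$. There are $L$ and $g$ satisfying Assumptions \ref{A1} and \ref{A2} for every $k$, with $D^2_{aa}L=I$ and with $g$ and all the functions $L(\cdot,a,\cdot)$ monotone, for which \eqref{S} has at least two solutions starting from $x=0$.
\end{prop}

The data in Proposition \ref{nonuniq} satisfy Assumptions 1--3 of \cite{SS}. Hence the uniqueness asserted for the fully coupled system in \cite[Proposition 10]{SS} requires a further hypothesis, such as the separation in our Assumption \ref{A3}. This does not affect the regularity results of \cite{SS} for \eqref{Dc}.

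\section{Review}\label{sec:review}

\subsection{Malliavin calculus and spaces of processes}
We follow \cite{Nu}. For a separable Hilbert space $E$, $\D^{k,p}(E)$ is the space of $E$-valued random variables with $k$ Malliavin derivatives in $L^p$. The progressive processes in $\D^{k,p}(L^2([0,T]))$ form the space $\mL^{k,p}$. We write $\cS^p$ for the continuous adapted processes, with norm $\|\sup_t|U_t|\|_p$, and $\cH^p$ for the progressive processes, with norm $\|(\int_0^T|U_t|^2dt)^{1/2}\|_p$. Dimensions are omitted, and $\E_t=\E[\,\cdot\,|\cF_t]$. We use the Fr\'echet spaces
\[
\bL=\bigcap_{p<\infty}L^p(P),\quad \bS=\bigcap_{p<\infty}\cS^p,\quad
\bM=\bigcap_{p<\infty}L^p_{\rm prog}(dt\otimes P),\quad \bH=\bigcap_{p<\infty}\cH^p.
\]
The inclusions $\bS\subset\bM\subset\bH$ are continuous. If $\af$ is bounded, $(M^\af)^{\pm1}$ is bounded in $\bS$ in terms of $\|\af\|_\infty$ and $T$. Replacing $P$ by $Q^\af$ therefore changes neither these spaces nor their topologies.

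For a locally convex space $\bE$, let $C^j(\bE)$ be the class of maps $\R^n\ni\te\mapsto v(\te)\in\bE$ with continuous partial derivatives up to order $j$. We write $C^{j+}(\bE)$ if the derivatives of order $j$ are locally H\"older, with one exponent for all seminorms. The difference quotient in a direction $e_i$ is $\Delta_hv=(v(\te+he_i)-v(\te))/h$. We shall use four standard rules.

\begin{enumerate}[(R1)]
\item Continuous multilinear maps preserve the class $C^j$. This applies to the products $\bL\times\bL\to\bL$, $\bS\times\bS\to\bS$ and $\bS\times\bH\to\bH$. It also applies to $(U,V)\mapsto\int_0^\cdot UV\,dt$ from $\bH\times\bH$ to $\bS$, to the It\^o integral $\bH\to\bS$, and to $U\mapsto(\E_tU)_t$ from $\bL$ to $\bS$.
\item Let $\varphi$ be measurable, with $\varphi(t,\cdot)$ bounded in $C^j_b$. Then $U\mapsto\varphi(\cdot,U)$ preserves $C^0(\bH)$ and $C^j(\bM)$. If $\varphi$ and these derivatives are jointly continuous, it also preserves $C^j(\bS)$ and, for $j\ge1$, $C^{j-1}(\bS)\cap C^j(\bH)$.
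\item If $\af\in C^j(\bH)$ is uniformly bounded, then $(M^\af)^{\pm1}\in C^j(\bS)$.
\item A map in $C^{j+}(\bS)$ has a version which is almost surely $C^j$ in $\te$, with derivatives continuous in $(t,\te)$.
\end{enumerate}

For $j=0$, (R2) is bounded convergence. The other cases follow by induction from $\partial_i\varphi(U)=\nabla\varphi(U)\partial_iU$. Rule (R3) follows from $\log M^\af\in C^j(\bS)$ and $\partial_iM^\af=M^\af\partial_i\log M^\af$. Rule (R4) is Kolmogorov's criterion applied to each derivative.

By Jensen's inequality, a bounded H\"older function sends H\"older maps with values in $\bL$, $\bS$, $\bM$ or $\bH$ to H\"older maps, and the exponents multiply. Thus (R1)--(R3) remain true when a $+$ is attached to every class.

\subsection{Differentiability of functions of probability measures}\label{sec:meas}
\begin{defn}
A function $\Phi:\R^q\times\cP_2\to\R$ is of class $C^0_b$ if it is bounded and continuous, with $\cP_2$ carrying $W_2$. It is of class $C^k_b$, $k\ge1$, if in addition the following two conditions hold.
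\begin{enumerate}[(a)]
\item There is a function $\delta\Phi(y,\mu,v)$, of class $C^1$ in $v\in\R^d$ and vanishing at $v=0$, such that
\begin{equation}\label{flat}
\Phi(y,\mu')-\Phi(y,\mu)=\int_0^1\!\!\int\delta\Phi\big(y,(1-s)\mu+s\mu',v\big)\,d(\mu'-\mu)(v)\,ds.
\end{equation}
\item $\nabla_y\Phi$ and $\partial_\mu\Phi:=\nabla_v\delta\Phi$ are of class $C^{k-1}_b$, the latter as a function on $\R^{q+d}\times\cP_2$.
\end{enumerate}
The classes $C_b^{k+}$ are defined in the same way, starting from bounded H\"older functions. A function $\Phi(y,a,\mu)$ is in one of these classes \emph{locally in $a$} if $\Phi(y,\pi(a),\mu)$ is in it for every $\pi\in C_c^\infty(\R^m;\R^m)$.
\end{defn}

The function $\partial_\mu\Phi$ is the derivative in the sense of Lions, and bounded functions in the class $C^{1,1}_b$ of \cite{SS} belong to $C_b^{1+}$; see \cite[Propositions 5.48 and 5.51]{CD}. Note that
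\begin{equation}\label{bemol}
\delta\Phi=v\cdot\Phi^\flat,\qquad\text{where }\ \Phi^\flat(y,\mu,v)=\int_0^1\partial_\mu\Phi(y,\mu,sv)\,ds\ \text{ is of class }C_b^{k-1}.
\end{equation}

\section{Preliminary results}\label{sec:prelim}

Lemmas \ref{chain} and \ref{boot} and Propositions \ref{pBSDE}, \ref{pFBSDE} and \ref{pM} below also hold with a $+$ attached to every class. We indicate the extra step in the two lemmas. The propositions obtain regularity only through these lemmas and (R1)--(R3), so their proofs are unchanged.

\subsection{Three differentiation lemmas}
The first lemma reduces Malliavin derivatives to derivatives in one real parameter. For $\D^{1,2}$ it is a form of the decoupling criterion of Geiss and Ylinen \cite{GY}. Let $W'$ be an independent copy of $W$, and set $W^{(\te)}=W\cos\te+W'\sin\te$.

\begin{lem}\label{rot}
Let $E$ be a separable Hilbert space, $p\ge2$ and $U\in L^p(\Omega;E)$. If $\te\mapsto U(W^{(\te)})\in L^p(\Omega^2;E)$ is $C^k$, then $U\in\D^{k,p}(E)$. If this map is Lipschitz, then $U\in\D^{1,p}(E)$.
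\end{lem}

\begin{proof}
Let $U=\sum_nU_n$ be the chaos expansion, and fix $1\le j\le k$. Let $I_j'$ be the multiple integral with respect to $W'$, and let $\Pi_j$ be the projection on the $j$-th chaos of $W'$, with $W$ fixed. The variable $U_n(W^{(\te)})$ is the component of $U(W^{(\te)})$ in the $n$-th chaos of $(W,W')$. Expanding the multiple integral gives
\[
\Pi_jU_n(W^{(\te)})=\frac{\cos^{n-j}\te\,\sin^j\te}{j!}\,I_j'(D^jU_n),\qquad n\ge j.
\]
Let $V$ be the $j$-th derivative of $U(W^{(\te)})$ at $\te=0$. In the Lipschitz case, take $j=1$ and let $V$ be a weak limit point in $L^p$ of the difference quotients. Chaos by chaos, we find $\Pi_jV=\sum_nI_j'(D^jU_n)$ in $L^2$. Hence $\sum_n\E\|D^jU_n\|^2<\infty$, that is, $U\in\D^{j,2}(E)$. Moreover,
\[
j!\,\|D^jU\|^2=\E\big[|\Pi_jV|^2\,\big|\,W\big]\le\E\big[|V|^2\,\big|\,W\big],
\]
so $D^jU\in L^p$. An element of $\D^{k,2}(E)$ which lies in $L^p$ together with its first $k$ derivatives belongs to $\D^{k,p}(E)$; see \cite[Section 1.5]{Nu}.
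\end{proof}

Next we differentiate along measures whose positions and weights both move. A tilde denotes an independent copy, and $\tilde\E$ the expectation over that copy.

\begin{lem}\label{chain}
Let $\Phi\in C^j_b(\R^q\times\cP_2)$. Let $\xi,X,M\in\bL$ depend on $\te$, with $M\ge0$ and $\E M=1$, and put $\mu=(MP)\circ X^{-1}$.
\begin{enumerate}[(a)]
\item If $j\ge1$ and $\xi,X,M$ are locally Lipschitz with values in $\bL$, then, in $\bL$ as $h\to0$,
\begin{multline*}
\Delta_h\Phi(\xi,\mu)=\nabla_y\Phi(\xi,\mu)\cdot\Delta_h\xi\\
+\tilde\E\big[\tilde M\,\partial_\mu\Phi(\xi,\mu,\tilde X)\cdot\Delta_h\tilde X+\delta\Phi(\xi,\mu,\tilde X)\,\Delta_h\tilde M\big]+o(1).
\end{multline*}
\item If $\xi,X,M\in C^j(\bL)$, then $\Phi(\xi,\mu)\in C^j(\bL)$. The bounds on its derivatives depend on $\xi$ only through the derivatives of $\xi$. If $\xi,X,M$ and their derivatives are jointly continuous in $\te$ and a further parameter $t$, so are the derivatives of $\Phi(\xi,\mu)$.
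\end{enumerate}
\end{lem}

\begin{proof}
Let primes denote values at another parameter. We have
\begin{equation}\label{W1}
W_1(\mu,\mu')\le\E[M|X-X'|]+\E[|M-M'||X'|].
\end{equation}
Also $W_2\le CW_1^{1/3}$ on sets of measures with bounded fourth moments. This proves (b) for $j=0$, with or without $+$.

For (a), apply the mean value theorem to $\Phi(\xi',\mu')-\Phi(\xi,\mu')$. By \eqref{flat}, with $\mu^s=(1-s)\mu+s\mu'$, the remaining difference $\Phi(\xi,\mu')-\Phi(\xi,\mu)$ equals
\[
\int_0^1\tilde\E\Big[\tilde M'\big(\delta\Phi(\xi,\mu^s,\tilde X')-\delta\Phi(\xi,\mu^s,\tilde X)\big)+(\tilde M'-\tilde M)\,\delta\Phi(\xi,\mu^s,\tilde X)\Big]ds.
\]
So the formula in (a) holds exactly with averaged coefficients. These coefficients converge in probability and are bounded in $\bL$, hence they converge in $\bL$. The difference quotients are bounded in $\bL$, and (a) follows.

For (b) with $j\ge1$, part (a) gives the first derivative. By \eqref{bemol}, its coefficients are functions of class $C_b^{j-1}$ evaluated at $((\xi,\tilde X),\mu)$. All the claims follow by induction on $j$, working on the product space.
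\end{proof}

The third lemma is a variant of the usual argument for smooth families of linear equations in Fr\'echet spaces (compare \cite[Part I]{Ha}). It requires an a priori estimate but no solvability. A family $A(\te)$ of continuous linear maps is said to be of class $C^j$ if $\te\mapsto A(\te)e$ is $C^j$ for each $e$. For the class $C^{j+}$, the exponent must not depend on $e$.

\begin{lem}\label{boot}
Let $\bE$ be a Fr\'echet space, $\bF$ a locally convex space, and $A(\te):\bE\to\bF$ a family of class $C^j$. Assume that $A$ is \emph{coercive}: for each continuous seminorm $\mathsf p$ on $\bE$ and each compact set of parameters, there is a continuous seminorm $\mathsf q$ on $\bF$ with $\mathsf p(e)\le\mathsf q(A(\te)e)$ on that set. Let $v:\R^n\to\bE$ satisfy, for every $\te$ and every direction $e_i$,
\[
A(\te)\Delta_hv\to c_i(\te)\quad\text{as }h\to0,
\]
where $c_i\in C^j(\bF)$. Then $v\in C^{j+1}(\bE)$ and $A\,\partial_iv=c_i$.
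\end{lem}

\begin{proof}
By coercivity, $\Delta_hv$ is Cauchy. So $w=\partial_iv$ exists and $Aw=c_i$. The identity
\[
A(\te')\big(w(\te')-w(\te)\big)=c_i(\te')-c_i(\te)-\big(A(\te')-A(\te)\big)w(\te)
\]
shows that $w$ is continuous. In the $+$ case it shows that $w$ is locally H\"older, since the H\"older quotients of $A$ are locally equicontinuous by the Banach-Steinhaus theorem. This settles $j=0$.

Let $j\ge1$, and assume the lemma for $j-1$, so that $w\in C^{j-1}(\bE)$. By the Banach-Steinhaus theorem, $A$, its difference quotients and its derivatives are locally equicontinuous. Hence the Leibniz rule holds, and in any direction $e_l$,
\[
A(\te)\Delta_hw=\Delta_hc_i-(\Delta_hA)\,w(\te+he_l)\to\partial_lc_i-(\partial_lA)w.
\]
The limit belongs to $C^{j-1}(\bF)$. The case $j-1$, applied to $w$, gives $w\in C^j(\bE)$.
\end{proof}

\subsection{Results on SDE and Lipschitz BSDE}
The following facts about \eqref{SDE} are classical; see \cite[Chapter 2]{Kr} and \cite[Sections 2.2 and 2.3]{Nu}. If $b,\si$ are bounded and Lipschitz, then $x\mapsto X^x\in\bS$ is Lipschitz, $X_s\in\D^{1,2}$, and
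\[
\E|D_rX_s-\si(X_r)|^2\le C(s-r),\qquad r\le s.
\]
If $b,\si\in C^k_b$, then $X\in C^k(\bS)$ as a function of $x$, and the Jacobian $\nabla X$ and its inverse belong to $C^{k-1}(\bS)$. The bounds on these derivatives do not depend on $x$. The same holds with $+$.

Consider the BSDE
\begin{equation}\label{BSDE}
Y_t=G(X_T)+\int_t^TF(s,X_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s.
\end{equation}
We call its data \emph{Lipschitz} if $b,\si,G$ and $F(\cdot,\cdot,0)$ are bounded, $F$ is continuous, and all four functions are Lipschitz in $(y,z)$, uniformly in $t$. They are \emph{of class $C^k$} if, moreover, their derivatives in $(y,z)$ of orders $1,\dots,k$ are bounded and jointly continuous.

For Lipschitz data, \eqref{BSDE} has a unique solution in $\bS\times\bH$. It satisfies the usual $L^p$ stability estimates, so it is Lipschitz in $x$. Furthermore,
\[
Y_t=u(t,X_t),\qquad Z_t=\mathsf z(t,X_t),
\]
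where $\mathsf z$ is Borel and $u(t,y)$ is the initial value of the solution started at $(t,y)$. The function $u$ is bounded, continuous and Lipschitz in $y$. See \cite[Sections 4.1 and 5.1]{EPQ}. The next lemma is well known; we include a proof that uses no ellipticity.

\begin{lem}\label{Zlem}
Let the data be Lipschitz, and let $C_0$ be a Lipschitz constant of $u$ in $y$. Then $|Z|\le C_0\|\si\|_\infty$. If $u(t,\cdot)\in C^1$ for all $t$ and $t\mapsto\nabla u(t,X_t)$ is continuous in probability, then $Z_t=\si(X_t)^T\nabla u(t,X_t)$ for almost all $t$.
\end{lem}

\begin{proof}
The chain rule \cite[Propositions 1.2.3 and 1.2.4]{Nu} gives $D_rY_s=(D_rX_s)^Tp_s$ with $|p_s|\le C_0$. In the $C^1$ case, $p_s=\nabla u(s,X_s)$. Compute $\E_t[Y_{t+h}(W_{t+h}-W_t)]$ once from \eqref{BSDE} and once by Malliavin integration by parts. This gives
\[
\E_t\int_t^{t+h}Z_r\,dr=h\,\si(X_t)^T\E_t[p_{t+h}]+o(h)\quad\text{in }L^1.
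\]
Divide by $h$, and let $h\to0$ at the Lebesgue points of $t\mapsto Z_t\in L^2$.
\end{proof}

Results like the next one are familiar for smooth data; see \cite{EPQ,CrD}. We need the exact count of derivatives.

\begin{prop}\label{pBSDE}
Let the data be of class $C^k$. Then $(Y,Z)\in C^k(\bS\times\bH)$ as a function of $x$, and $u(t,\cdot)$ is bounded in $C^k_b$. Moreover $Z_t=\si(X_t)^T\nabla u(t,X_t)$, and
\begin{equation}\label{rep}
Z_t=\si(X_t)^T(\nabla X_t^T)^{-1}\Big((M^\beta_t)^{-1}\E_t\big[M^\beta_T\big(\nabla X_T^T\nabla G(X_T)+V_T\big)\big]-V_t\Big),
\end{equation}
where $\beta_t=\nabla_zF(t,X_t,Z_t)$, $\eta_t=\nabla_yF(t,X_t,Z_t)$ and $V_t=\int_0^t\nabla X_s^T\eta_s\,ds$.
\end{prop}

\begin{proof}
Define $A(x):\R\times\bH\to\bL$ by
\[
A(x)(c,\zeta)=c+\int_0^T\zeta\cdot(dW-\beta\,dt).
\]
Since $\beta$ is bounded, the inequalities of Burkholder-Davis-Gundy (BDG) and Doob under $Q^\beta$ show that $A$ is coercive, uniformly in $x$.

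Take difference quotients in \eqref{BSDE} at $t=0$. The quotients $\Delta_hZ$ are bounded in $\bH$, and the averaged gradients of $F$ converge to $(\eta,\beta)$ in $\bH$. Therefore
\[
A(x)\Delta_h(Y_0,Z)\to c_i(x):=\nabla G(X_T)\cdot\partial_iX_T+\int_0^T\eta\cdot\partial_iX\,dt.
\]

Suppose that $\beta,\eta\in C^j(\bH)$ for some $j\le k-1$. By (R2) this is true for $j=0$. Then $A$ and $c_i$ are of class $C^j$, and Lemma \ref{boot} gives $(Y_0,Z)\in C^{j+1}(\R\times\bH)$. Also $Y\in C^{j+1}(\bS)$, because
\begin{equation}\label{dY}
\partial_iY_t=\partial_iY_0-\int_0^t(\eta\cdot\partial_iX+\beta\cdot\partial_iZ)\,ds+\int_0^t\partial_iZ\cdot dW.
\end{equation}

The case $j=0$, applied from every initial time, shows that $u(t,\cdot)\in C^1$ and that $\nabla u(t,X_t)=(\nabla X_t^T)^{-1}\nabla Y_t$. Lemma \ref{Zlem} now gives the first formula for $Z$. Solving the linear equation \eqref{dY} under $Q^\beta$ gives \eqref{rep}.

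For general $j$, formula \eqref{rep} and (R1)--(R3) show that $Z\in C^j(\bS)$. Thus $Z\in C^j(\bS)\cap C^{j+1}(\bH)$. If $j+1\le k-1$, then (R2) yields $\beta,\eta\in C^{j+1}(\bH)$, and the induction continues up to $j=k-1$.

Each derivative is estimated by differentiating $A\,\partial_i(Y_0,Z)=c_i$ and using coercivity and H\"older's inequality. The resulting constants depend neither on the initial point nor on the initial time. This bounds $u(t,\cdot)$ in $C_b^k$.
\end{proof}

\subsection{Results on FBSDE}
Let $\mathsf a(t,y,z)\in\R^m$ be bounded and as regular as $F$. Consider
\begin{equation}\label{FBSDE}
\begin{cases}
dX_t=B(t,X_t,Z_t)\,dt+\si(X_t)\,dW_t,&X_0=x,\\
dY_t=-\phi(t,X_t,Z_t)\,dt+Z_t\cdot dW_t,&Y_T=G(X_T),
\end{cases}
\end{equation}
where $B=b+\si\mathsf a$ and $\phi=F-\mathsf a\cdot z$. For $\mathsf a=0$ this is \eqref{SDE} and \eqref{BSDE}. The following estimate is the short-interval argument from the theory of decoupling fields \cite{De,MWZZ}. It holds in any filtration for which $W$ is a Brownian motion.

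\begin{lem}\label{fwd}
Given $p\ge2$ and $K>0$, there are a constant $C$ and a finite set $\mathcal T\subset[0,T]$ with the following property. Suppose that $(\xi,\zeta)\in\cS^p\times\cH^p$ satisfies
\begin{gather*}
\xi_t=\rho_t+\int_0^t\lambda\,ds+\int_0^t\varsigma\,dW,\qquad|\lambda|\le K(|\xi|+|\zeta|),\quad|\varsigma|\le K|\xi|,\\
\Big|\int_0^t\zeta\cdot dW\Big|\le|\rho'_t|+K|\xi_t|+K\int_0^t(|\xi|+|\zeta|)\,ds.
\end{gather*}
Then $\|\xi\|_{\cS^p}+\|\zeta\|_{\cH^p}\le C\big(\|\rho\|_{\cS^p}+\max_{t\in\mathcal T}\|\rho_t'\|_p\big)$.
\end{lem}

\begin{proof}
Let $n_1(t)$ and $n_2(t)$ be the norms of $\xi$ and $\zeta$ on $[0,t]$, and put $n=n_1+n_2$. Split the integrals over $[0,t+h]$ at $t$. The inequalities of BDG and Doob give
\begin{align*}
n_1(t+h)&\le\|\rho\|_{\cS^p}+Cn(t)+C\sqrt h\,n(t+h),\\
n_2(t+h)&\le C\big(\|\rho'_{t+h}\|_p+n_1(t+h)+n(t)+\sqrt h\,n(t+h)\big).
\end{align*}
Insert the first inequality in the second. Choose $h$ so small that the terms with $\sqrt h$ can be absorbed, and iterate over a grid $\mathcal T$ of mesh $h$.
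\end{proof}

\begin{prop}\label{pFBSDE}
For Lipschitz data, \eqref{FBSDE} has a unique solution with bounded $Z$. It satisfies $(Y_t,Z_t)=(u,\mathsf z)(t,X_t)$, with the functions $u,\mathsf z$ of \eqref{BSDE}. Moreover:
\begin{enumerate}[(a)]
\item The map $x\mapsto(X,Y,Z)\in\bS\times\bS\times\bH$ is Lipschitz. It is $C^k$ for data of class $C^k$.
\item For all $t$ and $p$, $X_t,Y_t\in\D^{1,p}$ and $X,Y,Z\in\mL^{1,p}$, and $(D_tY_t)_t$ is a version of $Z$. For data of class $C^k$, the same holds with $\D^{k,p}$ and $\mL^{k,p}$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Existence and uniqueness.} By Lemma \ref{Zlem} we may take $\mathsf z$ bounded. Girsanov's theorem provides a weak solution of
\begin{equation}\label{feed}
dX_t=B(t,X_t,\mathsf z(t,X_t))\,dt+\si(X_t)\,dW_t,\qquad X_0=x.
\end{equation}
Any weak solution solves \eqref{SDE} driven by $W+\int\mathsf a\,dt$, which is a Brownian motion under an equivalent measure. Hence $(Y,Z)=(u,\mathsf z)(\cdot,X)$ completes it to a solution of \eqref{FBSDE}. In particular,
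\begin{equation}\label{two}
\begin{split}
&X_t-\int_0^tB(s,X,Z)\,ds-\int_0^t\si(X)\,dW=x,\\
&\int_0^tZ\cdot dW-\int_0^t\phi(s,X,Z)\,ds-u(t,X_t)=-u(0,x).
\end{split}
\end{equation}

Take two such solutions with the same $W$, starting from $x$ and $x'$. Lemma \ref{fwd} applies to their difference, with $\rho=x-x'$ and $\rho'=u(0,x)-u(0,x')$. This gives pathwise uniqueness for \eqref{feed} and the Lipschitz bound in (a). By the Yamada-Watanabe theorem, \eqref{feed} has a strong solution, unique in law.

Conversely, the same change of measure turns any solution of \eqref{FBSDE} with bounded $Z$ into a solution of \eqref{BSDE}. Uniqueness for Lipschitz BSDE holds in any filtration for which the driving process is a Brownian motion. Hence $(Y,Z)=(u,\mathsf z)(\cdot,X)$, and $X$ solves \eqref{feed}.

\emph{Derivatives in $x$.} Let the data be of class $C^k$. Give $\bL^{[0,T]}$ the product topology. Let $A(x):\bS\times\bH\to\bS\times\bL^{[0,T]}$ be the linearization of \eqref{two}, which sends $(\xi,\zeta)$ to the pair
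\begin{gather*}
\xi_t-\int_0^t(\nabla_yB\,\xi+\nabla_zB\,\zeta)\,ds-\int_0^t(\nabla\si\,\xi)\,dW,\\
\int_0^t\zeta\cdot dW-\int_0^t(\nabla_y\phi\cdot\xi+\nabla_z\phi\cdot\zeta)\,ds-\nabla u(t,X_t)\cdot\xi_t.
\end{gather*}
The coefficients are evaluated along $(X,Z)$ and are bounded, so $A$ is coercive by Lemma \ref{fwd}. The quotients $\Delta_h(X,Z)$ are bounded in $\bS\times\bH$. The averaged coefficients converge in $\bH$, and in $\bL$ in the case of $\nabla u(t,X_t)$. Since $\zeta$ is multiplied by a coefficient only inside time integrals, we obtain
\[
A(x)\Delta_h(X,Z)\to(e_i,-\partial_iu(0,x)).
\]

Suppose that $X\in C^j(\bS)$ with $j\le k-1$. By Proposition \ref{pBSDE} and (R2), $Z=(\si^T\nabla u)(\cdot,X)$ belongs to $C^j(\bM)$. The coefficients inside the integrals then belong to $C^j(\bM)$, and $\nabla u(t,X_t)\in C^j(\bL)$. So $A$ is of class $C^j$, and Lemma \ref{boot} gives $(X,Z)\in C^{j+1}(\bS\times\bH)$. By induction $(X,Z)\in C^k(\bS\times\bH)$. The analogue of \eqref{dY} gives $Y\in C^k(\bS)$.

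\emph{Malliavin derivatives.} Let $O_\te$ be the $m\times2m$ matrix $(\cos\te\,I,\ \sin\te\,I)$. Let $\pi\in C_c^\infty(\R^{2m};\R^{2m})$ be the identity on the ball of radius $\|Z\|_\infty$. Consider \eqref{FBSDE} driven by $(W,W')$, with state $(y,\te)$, where $\te$ is constant in time. Keep $b$ and $G$, and take
\[
\bar\si=\si(y)O_\te,\qquad\bar F=F(t,y,O_\te\pi(\bar z)),\qquad\bar{\mathsf a}=O_\te^T\mathsf a(t,y,O_\te\pi(\bar z)).
\]
These data are as regular as the original ones. Since $O_\te O_\te^T=I$, the solution starting from $(x,\te)$ is $((X,\te),Y,O_\te^TZ)$, evaluated on the path $W^{(\te)}$. By (a), the map $\te\mapsto(X,Y,Z)(W^{(\te)})$ is Lipschitz, respectively $C^k$. Lemma \ref{rot}, with $E$ Euclidean or $E=L^2([0,T])$, gives the claimed regularity.

Finally, $\phi(\cdot,X,Z)\in\mL^{1,2}$ by the Lipschitz chain rule. Differentiating the equation of $Y$ forward in time gives
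\[
D_rY_t=Z_r-\int_r^tD_r[\phi(s,X_s,Z_s)]\,ds+\int_r^tD_rZ_s\,dW_s,\qquad r\le t.
\]
For this version, $D_tY_t=Z_t$.
\end{proof}

\section{Proof of results}\label{sec:proofs}

We first bound $Z$ for a fixed flow. For quadratic drivers, the reduction to a Lipschitz equation by such a bound is a known device; see for instance \cite{Ri}.

\begin{lem}\label{frozen}
Under Assumption \ref{A1} there is a constant $\varrho$ such that, for every $x$ and every flow $\mu$, equation \eqref{BSDE} with driver $H(y,z,\mu_t)$ and $G=g(\cdot,\mu_T)$ has a unique solution with bounded $Z$, and $|Z|\le\varrho$. The same holds for the driver $F(y,z,\mu_t)$ under the hypotheses of Theorem \ref{dec}.
\end{lem}

\begin{proof}
Both drivers are Lipschitz for bounded $z$, which gives uniqueness.

Adding a constant to $L$, we assume $L\ge1$. Let $H^R$ be the minimum of $L+a\cdot z$ over $|a|\le R$. It is a Lipschitz driver, and we call $u^R$ the corresponding function $u$. The constants below are independent of $R$, of $\mu$ and of the starting point.

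Let $(X,Y,Z)$ be the solution started at $(t,y)$, and let $\af$ be the minimizer in $H^R$ along it. Put $I_s=\int_t^sL(X_r,\af_r,\mu_r)\,dr$. For stopping times $\tau\in[t,T]$,
\[
Y_\tau=\E^\af[g(X_T,\mu_T)+I_T-I_\tau\,|\,\cF_\tau].
\]
Since $H^R\le L(\cdot,0,\cdot)$, we also have $Y\le C$. Hence $\E^\af[I_T-I_\tau|\cF_\tau]\le K$ for some constant $K$. The energy inequality \cite{Ka} gives $\E^\af I_T^n\le n!K^n$, so $\E^\af e^{I_T/(2K)}\le2$. By superlinearity, $\lambda|a|\le L/(2K)+C_\lambda$. Therefore $\Lambda_s=\int_t^s(1+|\af_r|)\,dr$ satisfies
\begin{equation}\label{expm}
\E^\af e^{\lambda\Lambda_T}\le C'_\lambda\qquad\text{for every }\lambda>0.
\end{equation}

Let $X'$ solve \eqref{SDE} from $(t,y')$. By It\^o's formula, $U=e^{-c\Lambda}|X'-X|^8$ is a $Q^\af$-supermartingale for some $c$ depending only on $b$ and $\si$. The maximal inequality gives $\E^\af\sup U^{1/2}\le2|y'-y|^4$. With \eqref{expm} and the Cauchy-Schwarz inequality, we get $\E^\af\sup|X'-X|^2\le C|y'-y|^2$.

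Now use $H^R(X',z,\mu)\le L(X',\af,\mu)+\af\cdot z$ in the equation started at $(t,y')$. By Assumption \ref{A1}(iii),
\begin{align*}
u^R(t,y')-u^R(t,y)&\le\E^\af\Big[g(X'_T,\mu_T)-g(X_T,\mu_T)+\int_t^TL(X',\af,\mu)\,ds-I_T\Big]\\
&\le C\,\E^\af\big[(1+I_T)\sup|X'-X|\big]\le C_0|y'-y|.
\end{align*}
By symmetry, $C_0$ is a Lipschitz constant of $u^R$. Lemma \ref{Zlem} gives $|Z|\le\varrho:=C_0\|\si\|_\infty$. By superlinearity, $|\hat\af|\le R_0$ on $\{|z|\le\varrho\}$ for some $R_0$. For $R\ge R_0$ we have $H^R=H$ on that set, which proves the first claim.

For the driver $F$, replace $z$ by its projection on the ball of radius $R$. The new driver is Lipschitz and satisfies the hypotheses of Theorem \ref{dec} with the same constant. Hence $\|Y\|_\infty$ and the BMO norm of $\int Z\cdot dW$ are bounded independently of $R$, of $\mu$ and of the starting point; see \cite{Ko,AIR}. Linearizing the difference of the solutions started at $(t,y)$ and $(t,y')$ gives
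\[
|u^R(t,y')-u^R(t,y)|\le C\,\E\Big[M^\beta_T\sup|X'-X|\Big(1+\int_t^T|Z|^2ds\Big)\Big],
\]
with $|\beta|\le C(1+|Z|+|Z'|)$. The reverse H\"older inequality \cite{Ka} bounds $M_T^\beta$ in some $L^q$ with $q>1$. The energy inequality bounds all moments of $\int|Z|^2ds$. So $u^R$ is Lipschitz uniformly in $R$, and we conclude with Lemma \ref{Zlem} as before.
\end{proof}

From now on, $\pi\in C_c^\infty(\R^m;\R^m)$ is the identity on a ball of radius larger than $\varrho$. To a flow $\mu$ we associate the data
\begin{equation}\label{data}
G=g(y,\mu_T),\qquad F=H(y,\pi(z),\mu_t),\qquad\mathsf a=0\ \text{ or }\ \mathsf a=\hat\af(y,\pi(z),\mu_t).
\end{equation}
Since $\nabla_aL(y,\hat\af,\mu)=-z$, strong convexity shows that these data are Lipschitz. Under Assumption \ref{A2} they are of class $C^k$, by the implicit function theorem. With the first choice of $\mathsf a$, system \eqref{FBSDE} consists of the differential equations of \eqref{SDE}--\eqref{Wk}. With the second choice it consists of those of \eqref{S}.

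\begin{prop}\label{pEx}
Under Assumption \ref{A1}, equilibria exist, and they correspond one-to-one to the solutions of \eqref{Wk} and to those of \eqref{S}.
\end{prop}

\begin{proof}
Fix a flow $\mu$, and let $(Y,Z)$ be given by Lemma \ref{frozen}. Since $Z$ is bounded, every admissible $\af$ satisfies
\begin{equation}\label{gap}
J(\af;x,\mu)-Y_0=\E^\af\int_0^T\big[L(X,\af,\mu)+\af\cdot Z-H(X,Z,\mu)\big]\,dt.
\end{equation}
So $\af^\mu=\hat\af(X,Z,\mu)$ is the only optimal control, and $|\af^\mu|\le R_0$. Thus the equilibria and the solutions of \eqref{Wk} both correspond to the fixed points of
\[
\Psi(\mu)_t=Q^{\af^\mu}\circ X_t^{-1}.
\]
By uniqueness in law, $\Psi(\mu)$ is also the flow of marginals of \eqref{feed}, for the second choice of $\mathsf a$ in \eqref{data}. The ball on which $\pi$ is the identity can be taken arbitrarily large. Hence Proposition \ref{pFBSDE} identifies the fixed points with the solutions of \eqref{S} as well.

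For a suitable $C$, the map $\Psi$ takes values in the set of flows with
\[
\int|y|^4d\mu_t\le C,\qquad W_1(\mu_t,\mu_s)\le C|t-s|^{1/2}.
\]
This set is convex, and it is compact for the distance $\sup_tW_1$, which is induced by a norm. By the stability of Lipschitz BSDE, $\mu\mapsto\af^\mu\in\bH$ is continuous. So is $\mu\mapsto M_T^{\af^\mu}\in\bL$, and then $\Psi$ is continuous by \eqref{W1}. Schauder's theorem gives a fixed point.
\end{proof}

Under Assumption \ref{A3} we have $H=H_0(y,z)+f(y,\mu)$, and $\hat\af=\nabla_zH_0$ does not depend on $\mu$. For a process $X$ and a flow $\mu$, write
\[
\Gamma(X,\mu)=g(X_T,\mu_T)+\int_0^Tf(X_t,\mu_t)\,dt.
\]
The next proof is a quantitative form of the Lasry-Lions uniqueness argument, which was carried over to the weak formulation in \cite{CL}.

\begin{prop}\label{pLip}
Under Assumptions \ref{A1} and \ref{A3}, the equilibrium is unique and \eqref{lipmu} holds. For both \eqref{Wk} and \eqref{S}, the solution is a Lipschitz function of $x$ with values in $\bS\times\bS\times\bH$.
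\end{prop}

\begin{proof}
Let $(\af,\mu)$ and $(\af',\mu')$ be equilibria for $x$ and $x'$. Put $X=X^x$, $X'=X^{x'}$, $M=M^\af_T$, $M'=M^{\af'}_T$, and
\[
\mathcal D^2=(\E^\af+\E^{\af'})\int_0^T|\af-\af'|^2dt.
\]
By Girsanov's theorem,
\[
\mathcal D^2=2\,\E[(M-M')(\log M-\log M')]\ge\E\frac{(M-M')^2}{M+M'}.
\]
Both controls are bounded by $R_0$. Hence every $U\in L^4$ satisfies
\begin{equation}\label{hell}
|(\E^{\af'}-\E^\af)U|\le\mathcal D\,\E[(M+M')U^2]^{1/2}\le C\mathcal D\|U\|_4.
\end{equation}

Apply \eqref{gap} to $J(\af';x,\mu)$ and to $J(\af;x',\mu')$, and add. Let
\[
N(a)=\int_0^T[\ell(X_t,a_t)-\ell(X'_t,a_t)]\,dt.
\]
Strong convexity gives a constant $c>0$ such that
\begin{equation}\label{sum}
c\mathcal D^2\le(\E^{\af'}-\E^\af)\big[\Gamma(X,\mu)-\Gamma(X',\mu')+N(\af')\big]+\E^\af[N(\af')-N(\af)].
\end{equation}

Introduce the flow $\nu_t=Q^{\af'}\circ X_t^{-1}$. It combines the weights of the second equilibrium with the paths of the first. By monotonicity,
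\[
(\E^{\af'}-\E^\af)[\Gamma(X,\mu)-\Gamma(X,\nu)]\le0.
\]
So $\Gamma(X,\mu)$ may be replaced by $\Gamma(X,\nu)$ in \eqref{sum}. Moreover,
\[
W_1(\nu_t,\mu'_t)\le\E^{\af'}|X_t-X'_t|\le C|x-x'|,
\]
and therefore $\|\Gamma(X,\nu)-\Gamma(X',\mu')+N(\af')\|_4\le C|x-x'|$. Since $\nabla_a\ell$ is Lipschitz in $y$,
\[
|N(\af')-N(\af)|\le C\int_0^T|X-X'||\af-\af'|\,dt.
\]
With \eqref{hell}, these bounds turn \eqref{sum} into $\mathcal D^2\le C\mathcal D|x-x'|$. In particular, the equilibrium is unique.

Apply \eqref{hell} to $U=\psi(X_t)-\psi(x)$, with $\psi$ any $1$-Lipschitz function. This gives $W_1(\mu_t,\nu_t)\le C\mathcal D$, and \eqref{lipmu} follows.

Finally, use the flow $\mu^w$ in \eqref{data}, and regard $w\in\R^d$ as an additional state variable which is constant in time. By \eqref{lipmu}, the resulting data on $\R^{2d}$ are Lipschitz. Proposition \ref{pFBSDE}(a), with initial state $(x,x)$, completes the proof.
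\end{proof}

We come to the main step, the differentiability of the equilibrium density.

\begin{prop}\label{pM}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let $M=M^{\af}$ be the density process of the equilibrium. Then $M\in C^k(\bS)$ as a function of $x$.
\end{prop}

\begin{proof}
Let $(X,Y,Z)$ solve \eqref{Wk}. Then
\begin{equation}\label{eq0}
Y_0+\int_0^TZ\cdot dW-\int_0^TH_0(X,Z)\,dt=\Gamma(X,\mu).
\end{equation}
For each $x$, formula \eqref{rep} holds for the data \eqref{data} built from $\mu^x$. In it,
\begin{equation}\label{coef}
\beta=\af,\qquad\eta_t=\nabla_yH_0(X_t,Z_t)+\nabla_yf(X_t,\mu_t),\qquad\nabla G(X_T)=\nabla_yg(X_T,\mu_T).
\end{equation}
By Proposition \ref{pLip}, the first two quantities belong to $C^0(\bH)$ and the third to $C^0(\bL)$. Hence $Z\in C^0(\bS)$.

\emph{Step 1: the linearized equation.} Put
\[
S=\nabla_z\hat\af(X,Z)=-D^2_{aa}\ell(X,\af)^{-1}.
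\]
Then $cI\le-S\le CI$ for some $c>0$. For $\zeta\in\bH$ and $N\in\bL$, define
\begin{gather*}
N[\zeta]=\int_0^TS\zeta\cdot dW^\af,\qquad\cK N=\tilde\E[\kappa\,\tilde M_T\tilde N],\\
\kappa=\delta g(X_T,\mu_T,\tilde X_T)+\int_0^T\delta f(X_t,\mu_t,\tilde X_t)\,dt.
\end{gather*}
Define $A(x):\R\times\bH\to\bL$ by
\[
A(x)(c_0,\zeta)=c_0+\int_0^T\zeta\cdot dW^\af-\cK N[\zeta].
\]

The quotients $\Delta_hZ$ are bounded in $\bH$, and $Z\in C^0(\bS)$. The mean value theorem therefore gives, in $\bH$,
\begin{align*}
\Delta_h\af&=S\Delta_hZ+\nabla_y\hat\af\,\partial_iX+o(1),\\
\Delta_hH_0(X,Z)&=\af\cdot\Delta_hZ+\nabla_yH_0\cdot\partial_iX+o(1).
\end{align*}
We also have $\Delta_h\log M_T=\int_0^T\Delta_h\af\cdot dW^\af-\frac h2\int_0^T|\Delta_h\af|^2dt$. It follows that
\[
\Delta_hM_T=M_T\int_0^T\Delta_h\af\cdot dW^\af+o(1)\quad\text{in }\bL.
\]
Apply Lemma \ref{chain}(a) to $\mu_t=(M_TP)\circ X_t^{-1}$, and use dominated convergence in $t$. From \eqref{eq0} we obtain $A(x)\Delta_h(Y_0,Z)\to c_i(x)$ in $\bL$, where
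\[
c_i=\int_0^T\nabla_yH_0\cdot\partial_iX\,dt+\cK\Big(\int_0^T\nabla_y\hat\af\,\partial_iX\cdot dW^\af\Big)+g^{(i)}_T+\int_0^Tf^{(i)}_t\,dt.
\]
Here, for $\Phi=f$ or $\Phi=g$,
\[
\Phi^{(i)}_t=\nabla_y\Phi(X_t,\mu_t)\cdot\partial_iX_t+\tilde\E\big[\tilde M_T\,\partial_\mu\Phi(X_t,\mu_t,\tilde X_t)\cdot\partial_i\tilde X_t\big].
\]

\emph{Step 2: coercivity.} Since $|\delta f|+|\delta g|\le C|v|$, we have, locally uniformly in $x$,
\begin{equation}\label{Kinf}
\|\cK N\|_\infty\le C\|N\|_{L^2(Q^\af)}.
\end{equation}
Let $N$ be bounded, with $\E^\af N=0$. Write the monotonicity inequalities for the laws of $X_t$ under $(1+\varepsilon N)Q^\af$ and under $Q^\af$. Use \eqref{flat}, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
\[
\E^\af[N\,\cK N]\ge0.
\]
By \eqref{Kinf}, the inequality extends to all $N\in\bL$ with $\E^\af N=0$.

Now let $U=A(x)(c_0,\zeta)$ and $N=N[\zeta]$. By It\^o's isometry,
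\[
-\E^\af[UN]=-\E^\af\int_0^T\zeta\cdot S\zeta\,dt+\E^\af[N\,\cK N]\ge c\,\E^\af\int_0^T|\zeta|^2dt\ge c'\,\E^\af N^2.
\]
So $\|N\|_{L^2(Q^\af)}\le C\|U\|_{L^2(Q^\af)}$, and \eqref{Kinf} yields $\|\cK N\|_\infty\le C\|U\|_{L^2(Q^\af)}$. Recall that $c_0+\int_0^T\zeta\cdot dW^\af=U+\cK N$. The BDG inequality then gives, for every $p\ge2$,
\[
|c_0|+\|\zeta\|_{\cH^p(Q^\af)}\le C_p\|U\|_{L^p(Q^\af)}.
\]
Since $|\af|\le R_0$, the family $A$ is coercive.

\emph{Step 3: induction.} Suppose that $Z\in C^j(\bS)$ for some $j\le k-1$. The functions $H_0$ and $\hat\af$ are $C^k_b$ locally in $z$. By (R2) and (R3), the processes $\af$, $S$, $\nabla_y\hat\af$, $\nabla_yH_0$ and $M$ belong to $C^j(\bS)$. By Lemma \ref{chain}(b) and \eqref{bemol}, the variables $\kappa$, $g_T^{(i)}$ and $\int_0^Tf^{(i)}_tdt$ belong to $C^j(\bL)$. Only $j+1\le k$ derivatives of $f$ and $g$ are used here. Hence $A$ and $c_i$ are of class $C^j$.

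Lemma \ref{boot} now gives $Z\in C^{j+1}(\bH)$. By (R2) and (R3), $\af\in C^{j+1}(\bH)$ and $M\in C^{j+1}(\bS)$. If $j+1=k$, the proof is complete.

Otherwise $j+1\le k-1$. Then (R2) and Lemma \ref{chain}(b) show that the first two quantities in \eqref{coef} belong to $C^{j+1}(\bH)$ and the third to $C^{j+1}(\bL)$. By \eqref{rep}, $Z\in C^{j+1}(\bS)$, and the induction continues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Existence and the correspondence are Proposition \ref{pEx}. Part (1) is Proposition \ref{pFBSDE}(b), applied to the data \eqref{data} built from the flow of the given solution. The first sentence of (2) is Proposition \ref{pLip}.

Let Assumptions \ref{A2} and \ref{A3} hold. Fix an open ball $\mathcal B\subset\R^d$, and let $\chi\in C_c^\infty(\R^d;\R^d)$ be the identity on $\mathcal B$. By Proposition \ref{pM} and Lemma \ref{chain}(b), the functions
\[
f(y,\mu_t^{\chi(w)})\qquad\text{and}\qquad g(y,\mu_T^{\chi(w)})
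\]
have bounded derivatives in $(y,w)$ up to order $k$, continuous in $(t,y,w)$. Use the flow $\mu^{\chi(w)}$ in \eqref{data}, with $w$ as a constant state variable. The resulting data on $\R^{2d}$ are of class $C^k$. For $x\in\mathcal B$, the solution starting from $(x,x)$ is $(X^x,Y^x,Z^x)$. Proposition \ref{pFBSDE}(a) completes the proof of (2).

By Proposition \ref{pBSDE}, the function $u(t,y,w)$ of the enlarged system is $C^k$ in $(y,w)$. It is continuous, and for $w\in\mathcal B$ it does not depend on $\chi$. For both systems and $x\in\mathcal B$,
\begin{equation}\label{path}
Y^x_t=u(t,X^x_t,x),\qquad Z^x_t=\si(X^x_t)^T\nabla_yu(t,X^x_t,x).
\end{equation}
For \eqref{Wk}, the hypothesis $b,\si\in C_b^{k+}$ gives $X\in C^{k+}(\bS)$. For \eqref{S}, the same property follows from the $+$ versions of Propositions \ref{pM} and \ref{pFBSDE}. Choose the version of $X$ given by (R4), and define $Y$ and $Z$ by \eqref{path}. This proves (3).
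\end{proof}

\begin{proof}[Proof of Theorem \ref{dec}]
The flow $\mu^x_t=\cL(X^x_t)$ is determined by \eqref{SDE} and satisfies \eqref{lipmu}. Lemma \ref{frozen} gives existence, uniqueness and $|Z|\le\varrho$. The data $F(y,\pi(z),\mu_t^w)$ and $g(y,\mu^w_T)$ are Lipschitz in $(y,w,z)$. Under the hypothesis of order $k$, they become of class $C^k$ when $w$ is replaced by $\chi(w)$; this is Lemma \ref{chain}(b) with $M=1$. Proposition \ref{pFBSDE} with $\mathsf a=0$ and formula \eqref{path} give the conclusions as above.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let
\[
\psi(r)=\sum_{n\ge1}2^{-kn}\cos(2^nr).
\]
This periodic function is $C^{k-1,\delta}$ for every $\delta<1$. By Parseval's identity it does not belong to $W^{k,2}_{\rm loc}(\R)$. Take $d=2$, $m=1$, $b=(1,0)$, $\si=(0,s(y_1))$ and $g=\psi(y_2)$. Here $s\in C_b^\infty$ is positive on $[0,T/2)$ and vanishes on $[T/2,\infty)$.

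Since $H=-z^2/2$, the bounded solution is $Y_t=-\log\E_te^{-g(X_T)}$. If $x_1\ge T/2$, then $Y_0^x=\psi(x_2)$. If $x=0$ and $t\ge T/2$, then
\[
Y_t=\psi\Big(\int_0^{T/2}s(r)\,dW_r\Big).
\]
This variable is not in $\D^{k,2}$, because $\psi\notin W^{k,2}_{\rm loc}(\R)$. Finally, $Z\in\mL^{k,4}$ would imply that $Y_T=Y_0+\frac12\int_0^TZ^2dt+\int_0^TZ\,dW$ belongs to $\D^{k,2}$, which is false.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonuniq}]
Let $\psi(y)=\tanh y_1+2\tanh y_2$ and $\vartheta(r)=r^2/(1+r^2)$. For constants $K,\lambda>0$ to be chosen, set
\[
L(a,\mu)=\frac12a_1^2+\frac12\Big(a_2-K\vartheta\Big(\int y_1\,d\mu\Big)\Big)^2,\qquad g(y,\mu)=\lambda\psi(y)\int\psi\,d\mu.
\]
These data satisfy Assumptions \ref{A1} and \ref{A2} for every $k$. The function $L(a,\cdot)$ is monotone because it does not depend on $y$. For $g$, the monotonicity integral equals $\lambda(\int\psi\,d(\mu-\mu'))^2\ge0$. Since $\psi$ is odd and $\vartheta(0)=0$, the triple $(W,0,0)$ solves \eqref{S} with $x=0$.

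To build a second solution, put
\[
u_1(t,r)=-\log\E\exp\big(-\tanh(r+W^1_{T-t})\big).
\]
Let $dX^1=-\partial_ru_1(t,X^1)\,dt+dW^1$ with $X_0^1=0$. Since $\partial_ru_1>0$, we have $\E X^1_t<0$ for $t>0$. So $h(t)=\vartheta(\E X^1_t)$ is positive for $t>0$, and it does not depend on $K$. Next put
\[
u_2(t,r)=-\log\E\exp\Big(-2\tanh\Big(r+K\int_t^Th\,ds+W^2_{T-t}\Big)\Big).
\]
Let $dX^2=(Kh(t)-\partial_ru_2(t,X^2))\,dt+dW^2$ with $X^2_0=0$. Since $|\partial_ru_2|\le2$,
\[
X^2_T\ge K\int_0^Th\,dt-2T+W^2_T.
\]
For large $K$ we thus have $\E\psi(X_T)\ge-1+2\,\E\tanh X_T^2>0$. Fix such a $K$, and let $\lambda=1/\E\psi(X_T)$. Then $g(\cdot,\cL(X_T))=\psi$.

The function $u=u_1(t,y_1)+u_2(t,y_2)$ solves
\[
\partial_tu+\tfrac12\Delta u+Kh(t)\,\partial_2u-\tfrac12|\nabla u|^2=0,\qquad u(T,\cdot)=\psi.
\]
Along the flow $\cL(X_t)$ the minimizer is $\hat\af=(0,Kh(t))-z$. By It\^o's formula, $(X,u(\cdot,X),\nabla u(\cdot,X))$ solves \eqref{S}. It differs from $(W,0,0)$.
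\end{proof}

\section{Conclusions}

When the control acts along the noise, the fully coupled systems \eqref{S} and \eqref{Wk} inherit the regularity of $b,\si,g,L$ and $\nabla_aL$, however degenerate $\si$ may be. Under Assumption \ref{A1}, this holds in the Malliavin sense for every equilibrium. It holds with respect to the initial state, in every $L^p$, when the costs are also separated and monotone. Propositions \ref{sharp} and \ref{nonuniq} show that the regularity of $g$ cannot be lowered on the H\"older scale and that separation cannot simply be dropped. For the pathwise statement about \eqref{S} we used H\"older continuity of the highest derivatives of the costs, and we do not know whether it is necessary. Random initial states and common noise are not treated here.

\end{document}
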